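# The Price of Integrating Local Events into Deterministic Emerson-Lei Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthesis for LTL$_f$+ and PPLTL+ leads to deterministic Manna-Pnueli automata with $k$ recurrence or persistence events and $d$ local (guarantee or safety) events. If the states remember the local events, such an automaton can be read as an Emerson-Lei automaton with $k+d$ events. It has been proposed to do without the $d$ additional events. We determine the worst-case cost in states when the result must be an equivalent deterministic automaton with $\ell$ events, and atoms may occur repeatedly in objectives.

For $k^2\le\ell\le\min(d,2^k)$, the blow-up is $(k/\log\ell)^k\,2^{\pm O(k)}$. For polynomial $d\ge k^4$ and $\ell=d+\lfloor H(p)k\rfloor$, where $H$ is the binary entropy and $p\in[0,1/2]$ is fixed, it is $k^{(1-2p)k\pm o(k)}$. There are also formulas of polynomial size for which saving a fixed fraction of the events costs $k^{k-o(k)}$, nearly as much as a latest appearance record. In contrast, if the system player receives $k$ additional outputs, then $3k+1$ events and a factor of $2^k$ suffice to preserve the winner.

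## 1 Introduction

This paper asks what it costs to remove guarantee and safety conditions from the objectives that arise in LTL$_f$+ and PPLTL+ synthesis.

These logics (Aminof et al. 2025) form Boolean combinations of guarantee, safety, recurrence and persistence properties. Hausmann et al. (2025) translate them to *Manna-Pnueli (MP) automata*. Recurrence and persistence contribute $k$ *Emerson-Lei (EL) events*, while guarantee and safety contribute $d$ *local events*. They give two solvers. One solves a single EL game with $k+d$ events. The other solves a DAG of up to $2^d$ EL games with $k$ events each.

Neither solver dominates in their experiments. The DAG can be large, but additional events are costly too. The time bounds for EL games are factorial in the number of events, both for fixpoint iteration (Hausmann, Lehaut, and Piterman 2024) and for the later algorithms based on universal trees (Hausmann, Jurdziński, and Piterman 2026).

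Can one have a single game and few events? In their discussion, Hausmann et al. (2025) point to a proposal by Duret-Lutz to integrate the local events into the EL events. We know the proposal only through that description, so we study all translations that return an equivalent deterministic EL automaton. We call the result a *flattening*. Two cases are encouraging. For $k=0$, one event suffices (De Giacomo et al. 2026). If $k\ge1$ and no EL atom occurs twice in the objective, then $k$ events suffice (Remark 1). Neither case needs new states.

What is known in general? A latest appearance record (Gurevich and Harrington 1982) gives a flattening with $k+1$ events and $k!$ times as many states. This is the construction that the symbolic approach set out to avoid. The factorial is necessary for *parity* automata (Löding 1999; Casares et al. 2024). Those lower bounds do not apply here, because each component of the DAG, taken alone, already is an EL automaton with $k$ events. Reducing the number of events on a *fixed* automaton has been approached by QBF solving (Schwarzová, Strejček, and Major 2023) and is NP-hard (Casares and Mascle 2024). We are not aware of earlier tight bounds for the trade-off with the number of states.

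Write $\beta(k,d,\ell)$ for the worst-case factor by which the state space grows in a flattening with $\ell$ events. We prove the following.

- If $k<\ell\le d$ and $\ell$ is polynomial in $k$, then $\beta=k^{k-o(k)}$. If $k^2\le\ell\le\min(d,2^k)$, then $\beta=(k/\log\ell)^k\,2^{\pm O(k)}$ (Theorem 6).
- For polynomial $d\ge k^4$, we determine how the exponent falls between $\ell=d$ and $\ell=d+k$ (Theorem 6). For example, $d+\lfloor k/2\rfloor$ events still cost about $k^{0.78k}$.
- Saving a single event can cost a factor of $2^{k-1}/((k+3)^2(k+d))$ (Theorem 2).
- For every fixed $\varepsilon\in(0,1)$, there are objectives of polynomial size for which $(1-\varepsilon)(k+d)$ events cost $k^{k-o(k)}$ (Theorem 3). The preceding lower bounds place no limit on formula size.
- If the system player gets $k$ new outputs and only the winner has to be preserved, then $3k+1$ events and a factor of $2^k$ suffice for every $d$ (Proposition 3).

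## 2 Preliminaries

Logarithms are binary, and $H(p)=-p\log p-(1-p)\log(1-p)$. We use the standard estimates
$$\binom mi\ge \frac{2^{mH(i/m)}}{m+1},\qquad \sum_{j\le i}\binom mj\le2^{mH(i/m)}\ \ (i\le m/2),\qquad H(\tfrac12+x)\ge1-4x^2 .$$

**Objectives.** An event *recurs* in an infinite sequence of sets of events if it belongs to infinitely many of them. As in Hausmann, Lehaut, and Piterman (2024), an *EL formula* over $\ell$ events is a Boolean combination of atoms $\mathsf{GF}\,e$, each with a single event $e$. We identify it with a function $\psi:2^{[\ell]}\to\{0,1\}$ of the set of recurring events.

Let $K$ be a set of $k\ge1$ EL events and $\Lambda$ a disjoint set of $d\ge1$ local events. An *MP formula* $\varphi$ is a Boolean combination of atoms $\mathsf{GF}\,a$ for $a\in K$ and $\mathsf F\,c$ for $c\in\Lambda$. Persistence and safety atoms are negated atoms over complemented events. We write $\varphi_L(S)$ for the value of $\varphi$ when $L$ is the set of local events that occur and $S$ is the set of EL events that recur. Every family of functions $(\varphi_L)_{L\subseteq\Lambda}$ arises in this way.

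**Automata.** All automata are deterministic and complete. Each state $q$ carries a set $\gamma(q)$ of events, and a run is accepting if its sequence of labels satisfies the formula of the automaton. An MP automaton has *memory for local events* if all finite runs that end in the same state $q$ have seen the same set $L_q$ of local events. The synthesis algorithms of Hausmann et al. (2025) work with such automata.

**Definition 1.** An *$\ell$-flattening* of an MP automaton is an EL automaton with at most $\ell$ events that accepts the same language. Let $\beta(k,d,\ell)$ be the least $M\in[1,\infty]$ such that every $n$-state MP automaton with $k$ EL events, $d$ local events and memory for local events has an $\ell$-flattening with at most $Mn$ states. We put $\beta=\infty$ if some such automaton has no $\ell$-flattening.

Unused events may always be added, so $\beta$ is nondecreasing in $d$ and nonincreasing in $\ell$. Labelling $q$ with $(\gamma(q)\cap K)\cup L_q$ gives the known equality $\beta(k,d,k+d)=1$.

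**Remark 1 (Counting events).** We count distinct events, which is the parameter in the solver bounds. If every *occurrence* of an EL atom is counted, and there is at least one, then flattening is free. To see this, put $\varphi$ in negation normal form and give each occurrence its own event. Then distribute each purely local subformula $\theta$ down to the EL literals. Evaluated in $L_q$, the formula $\theta$ is eventually constant along a run. Hence $\theta\wedge\mathsf{GF}\,a$ can be replaced by $\mathsf{GF}(\theta\wedge a)$, and $\theta\vee\mathsf{GF}\,a$ by $\mathsf{GF}(\theta\vee a)$. Each replacement just redefines one event, and negated atoms are treated dually.

One may also use positive formulas over $\mathsf{GF}$, $\mathsf{FG}$, $\mathsf F$ and $\mathsf G$, as in the formal definitions of Hausmann et al. (2025). Passing between that syntax and ours at most doubles the numbers of events. Our sharp constants refer to the syntax above. A lower bound of $k^{\Omega(k)}$ for polynomial $\ell\le d/4$ holds in both.

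**Latest appearance records.** A *record* over $C\subseteq K$ is an ordering of $C$. When a set $\sigma\subseteq K$ is read, the *hit* is the last position that holds an element of $\sigma$, or $0$ if there is none. The entries up to that position form the *hit set*. The elements of $\sigma\cap C$ then move to the front. The following fact is standard.

**Lemma 1.** Let $S$ be the set of recurring events. From some point on, the first $|S\cap C|$ entries form $S\cap C$ and the hit is at most $|S\cap C|$. The hit equals $|S\cap C|$ infinitely often.

*Proof.* The first claim holds once all of $S\cap C$ has been read after the last occurrence of an event outside $S$. From then on, the entry at position $|S\cap C|$, if there is one, stays there until it is read. ∎

## 3 Lower Bounds via Loops

We show that a flattening with few states has to store much of $\varphi$ in its acceptance formula. A formula over few events has no room for this.

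**Test automata.** Put $\Sigma_0=\{\emptyset\}\cup\{\{a\}\mid a\in K\}$. For an MP formula $\varphi$, define the automaton $\mathcal A_\varphi$ over the alphabet $2^{K\cup\Lambda}$ as follows.

- It has an initial state with empty label, and a state $(L,\sigma)$ with label $L\cup\sigma$ for each $L\subseteq\Lambda$ and $\sigma\in\Sigma_0$.
- A letter $\lambda$ leads from the initial state to $(\lambda\cap\Lambda,\emptyset)$.
- A letter $\lambda$ leads from $(L,\sigma)$ to $(L,\lambda)$ if $\lambda\in\Sigma_0$, and to $(L,\emptyset)$ otherwise.
- Its acceptance formula is $\varphi$.

This automaton has memory for local events, and it has
$$n=1+(k+1)2^d\le(k+2)2^d$$
states. A *test word* consists of a letter $L\subseteq\Lambda$ followed by a word in $\Sigma_0^\omega$. It is accepted if and only if $\varphi_L(S)=1$, where $S$ is its set of recurring events.

Let $\mathcal B$ be an EL automaton, with formula $\psi$ over $\ell$ events, that agrees with $\mathcal A_\varphi$ on all test words. Let $Q_L$ be the set of states that $\mathcal B$ reaches on words in $L\,\Sigma_0^*$. The language of any state in $Q_L$ determines $\varphi_L$. So $Q_L$ and $Q_{L'}$ are disjoint whenever $\varphi_L\ne\varphi_{L'}$.

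**Loops.** A *loop* at $q\in Q_L$ is a word in $\Sigma_0^+$ that leads from $q$ to $q$. Its *input* is the union of its letters, and its *output* is the union of the labels of the states that it visits. Repeating a loop with input $S$ and output $E$ forever shows that
$$\varphi_L(S)=\psi(E).\tag{1}$$
Concatenating loops at $q$ takes the union of their inputs and the union of their outputs. Let $U_q$ be the family of inputs of loops at $q$.

A *chain* is a sequence $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_k=K$. There are $k!$ chains. The next lemma uses nested bottom components, a device familiar from lower bounds for parity automata (see Casares et al. 2024).

**Lemma 2.** For every $L$, every chain is contained in $U_q$ for some $q\in Q_L$.

*Proof.* Put $X_{k+1}=Q_L$. For $i=k,\dots,0$, let $X_i$ be a bottom strongly connected component of $X_{i+1}$ under the letters of $\Sigma_0$ that are subsets of $S_i$. Then $X_i$ is closed under these letters, so each of its states has a loop that uses exactly these letters. Take any $q\in X_0$. ∎

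As a first consequence, the $k$ existing events alone cannot suffice. The argument is the chain argument of Wagner (1979).

**Proposition 1.** $\beta(k,d,k)=\infty$.

*Proof.* Let $\varphi_L(S)=|L|+|S|\bmod2$, and suppose that $\ell=k$. Fix $L$. Lemma 2 gives loops at one state whose inputs $S_0,\dots,S_k$ form a chain. Let $E_i$ be the output of the concatenation of the first $i+1$ loops. By (1), the values $\psi(E_i)$ alternate, so $E_0\subsetneq\dots\subsetneq E_k\subseteq[k]$. Hence $E_0=\emptyset$ and $\psi(\emptyset)=|L|\bmod2$. This cannot hold for all $L$. ∎

**Cubes.** If $Q_L$ is small, then many chains share a state, and their loops can be combined.

**Definition 2.** A *$t$-cube* is a pair $(S,A)$ of disjoint subsets of $K$ with $|A|=t$. Its *base* is $S$, and its *points* are the sets $S\cup Y$ with $Y\subseteq A$. It is *simple for $L$* if there are sets $E\subseteq[\ell]$ and $E_a\subseteq[\ell]$, for $a\in A$, such that
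$$\varphi_L(S\cup Y)=\psi\Big(E\cup\bigcup_{a\in Y}E_a\Big)\qquad\text{for all }Y\subseteq A.\tag{2}$$

Given $\psi$, the $2^t$ values of $\varphi_L$ on a simple cube are thus described by $(t+1)\ell$ bits.

**Lemma 3.** Let $t\ge1$ and $0\le b\le k/2$ be integers. Suppose that the functions $\varphi_L$ are pairwise distinct and that $\mathcal B$ has at most
$$n\cdot\frac{k!}{4(k+2)\,k^{2b}\,t^k}$$
states. Then for at least half of all $L$, at least $\frac12\binom kb$ sets are bases of $t$-cubes that are simple for $L$.

*Proof.* The sets $Q_L$ are disjoint and $n\le(k+2)2^d$. So at least half of them have at most $k!/(2k^{2b}t^k)$ elements. Fix such an $L$, and call a set *wide* if it is the base of a $t$-cube that is simple for $L$.

Let $q\in Q_L$. Suppose that $U_q$ contains $S$ and also $S\cup\{a\}$ for $t$ different events $a\notin S$. Choose a loop for each of these $t+1$ inputs. By (1), applied to their concatenations, their outputs satisfy (2). Hence $S$ is wide.

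Call a chain *narrow* if none of $S_b,\dots,S_{k-b-1}$ is wide. We count the narrow chains in $U_q$ by building them from below. In the $k-2b$ steps that leave $S_b,\dots,S_{k-b-1}$ there are fewer than $t$ choices. In each of the other $2b$ steps there are at most $k$. So $U_q$ contains at most $k^{2b}t^k$ narrow chains, and by Lemma 2 there are at most $k!/2$ narrow chains in total.

Hence at least half of all chains contain a wide set whose size lies in $[b,k-b]$. Any one such set $S$ lies on a fraction $1/\binom k{|S|}\le1/\binom kb$ of the chains. The claim follows. ∎

We now compare the information saved by simple cubes with the $2^\ell$ bits of $\psi$, by a counting argument in the style of Shannon.

**Theorem 1.** Let $2\le k\le\ell$, $\ell\ge16$, $d\le2^{k-2}$ and $0\le b\le k/2$. Put
$$t=\lceil2\log\ell\rceil,\qquad N=\left\lceil\frac{\binom kb}{2(k+1)^{2t}}\right\rceil .$$
If $\ell\le d+\log N$, then
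$$\beta(k,d,\ell)>\frac{k!}{4(k+2)\,k^{2b}\,t^k}.$$

*Proof.* Choose all values $\varphi_L(S)$ independently and uniformly at random. Two of the functions $\varphi_L$ coincide with probability at most $2^{2d-2^k}\le1/4$.

Suppose that they are distinct and that $\mathcal A_\varphi$ has an $\ell$-flattening within the size bound of Lemma 3. If two $t$-cubes share a point, their bases differ in at most $2t$ elements. At most $(k+1)^{2t}$ sets are that close to a given base. Greedy selection therefore gives the following statement.

> $(*)$ For some $\psi$, there are $2^{d-1}$ sets $L$ that each have $N$ pairwise disjoint simple $t$-cubes.

We bound the probability of $(*)$. There are $2^{2^\ell}$ choices of $\psi$ and at most $2^{2^d}$ choices of the family of sets $L$. For each of the $2^{d-1}N$ cubes, there are at most $3^k2^{(t+1)\ell}\le2^{(t+3)\ell}$ choices of $S$, $A$, $E$ and the sets $E_a$. By disjointness, each complete choice prescribes $2^{d-1}N2^t$ different entries of $\varphi$ through (2).

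Since $\ell\ge16$, we have $2^t-(t+3)\ell\ge6$. Using $2^\ell\le2^dN$, the logarithm of the probability of $(*)$ is at most
$$2^\ell+2^d-3\cdot2^dN\le-2^dN\le-2.$$
So with probability at least $1/2$, the functions $\varphi_L$ are distinct and $(*)$ fails. For such $\varphi$, no flattening of the assumed size exists. ∎

Direct counting gives a weaker bound that already applies when one event is saved.

**Theorem 2.** $\displaystyle\beta(k,d,k+d-1)\ge\frac{2^{k-1}}{(k+3)^2(k+d)}$.

*Proof.* Assume that $\beta$ is finite, and put $m=\lfloor\beta n\rfloor\ge2^d$. If $m>2^{k+d}$, the claim is immediate. Otherwise, each state of a flattening with at most $m$ states can be named with $k+d$ bits.

We can recover $\varphi$ from three pieces of data: the formula $\psi$, the state reached on each first letter $L$, and the label and the $k+1$ successors under $\Sigma_0$ of each state. There are $2^{2^{k+d}}$ functions $\varphi$, so
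$$2^{k+d-1}+(k+d)\big(2^d+(k+2)m\big)\ge2^{k+d}.$$
Hence $(k+d)(k+3)m\ge2^{k+d-1}$. Now use $\beta\ge m/n$ and $n\le(k+2)2^d$. ∎

## 4 Lower Bounds for Small Formulas

Random objectives have large formulas. Next, we show that the factorial cost also occurs for formulas of polynomial size in which every local event is a guarantee that occurs once.

Fix $\varepsilon\in(0,1)$. Let $d\ge8k/\varepsilon$ be a power of two that is bounded by a fixed polynomial in $k$, and let $k$ be sufficiently large. Identify $\Lambda$ with $\mathbb F_2^{\log d}$, and put $\tau=\lceil\log(2dk)\rceil$.

**Lemma 4.** There is a function $h:2^K\to\Lambda$ that takes every value on every $\tau$-cube, and each of whose output bits has a Boolean formula of size $k^{O(1)}$.

Such functions are known as dispersers for bit-fixing sources. The supplement gives a short probabilistic construction. Let $\chi_c$ be an EL formula of polynomial size stating that the set $S$ of recurring events satisfies $h(S)=c$. Define
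$$\varphi=\bigvee_{c\in\Lambda}(\mathsf F\,c\wedge\chi_c).\tag{3}$$
This is an indirect addressing function, of the kind used in Nechiporuk-style lower bounds. We have $\varphi_L(S)=1$ if and only if $h(S)\in L$. So the values of $\varphi_L$ on any one $\tau$-cube determine $L$.

Put $\ell=\lfloor(1-\varepsilon)(k+d)\rfloor$, $m=\lceil\frac2\varepsilon(\tau+\log(k+d))\rceil$ and $t=m\tau$. Then $t=O(\log^2k)$.

**Lemma 5.** For every $\psi$ over $\ell$ events, at most $2^{d-k}$ sets $L$ have a simple $t$-cube.

*Proof.* Let $(S,A)$ be simple for $L$, with sets $E$ and $E_a$ as in (2). Split $A$ into $m$ blocks of size $\tau$. Call an event *private* to a block $A'$ if it lies in $E_a$ for some $a\in A'$, but not in
$$E'=E\cup\bigcup_{a\in A\setminus A'}E_a .$$
No event is private to two blocks, so some block $A'$ has at most $\lfloor\ell/m\rfloor$ private events.

The $\tau$-cube $(S\cup(A\setminus A'),A')$ is simple for $L$, as witnessed by $E'$ and the sets $E_a\setminus E'$ for $a\in A'$. The latter sets contain only private events. They are therefore described by $\lfloor\ell/m\rfloor$ pairs, each consisting of an event and a possibly empty subset of $A'$.

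The cube, the set $E'$ and these pairs determine $\varphi_L$ on a $\tau$-cube, and hence determine $L$. The number of possibilities is at most
$$3^k\,2^\ell\,(\ell2^\tau)^{\ell/m}\le2^{2k+(1+\varepsilon/2)\ell}\le2^{3k+d-\varepsilon d/2}\le2^{d-k}.\qquad∎$$

**Theorem 3.** With $\varepsilon$, $k$ and $d$ as above, formula (3) has size $k^{O(1)}$. Every flattening of its $n$-state automaton $\mathcal A_\varphi$ with at most $(1-\varepsilon)(k+d)$ events has at least
$$n\cdot\frac{k!}{(O(\log^2k))^k}=n\cdot k^{k-o(k)}$$
states.

*Proof.* The functions $\varphi_L$ are pairwise distinct. If a flattening had at most $n\cdot k!/(4(k+2)t^k)$ states, then Lemma 3 with $b=0$ would give a simple $t$-cube for half of all $L$. This contradicts Lemma 5. ∎

**Remark 2.** The bound transfers to specifications. In (3), replace $\mathsf{GF}\,a$ by $\forall\exists\,a$ and $\mathsf F\,c$ by $\exists\,c$ to obtain a PPLTL+ formula. For LTL$_f$+, also replace each proposition $x$ by $\mathsf F(x\wedge\mathsf X\,\mathsf{false})$, where $\mathsf X$ is weak next. Both formulas agree with $\mathcal A_\varphi$ on test words, which is all that the proof uses. With $k+d$ events they have deterministic EL automata with $2^{d+k}$ states. With $(1-\varepsilon)(k+d)$ events they need $2^d\,k^{k-o(k)}$ states.

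## 5 Flattening via Partial Records

We now match Theorem 1. Fix an MP automaton with memory for local events. Each construction takes its product with a finite memory. In a product state $(q,\mu)$, we *read* $\sigma=\gamma(q)\cap K$, *emit* a label computed from $L_q$, $\sigma$ and $\mu$, and update $\mu$ for the next step.

For a given run, let $L$ be the final value of $L_q$, and let $S$ be the set of recurring EL events. An acceptance formula for the product exists as soon as the set of recurring emitted events determines $\varphi_L(S)$.

We begin with the classical construction.

**Proposition 2.** $\beta(k,d,k+1)\le k!$.

*Proof.* Let $\rho_L(P)$ be the least nonnegative integer that is congruent to $\varphi_L(P)$ modulo $2$ and is at least $\rho_L(P')$ for all $P'\subsetneq P$. By induction, $\rho_L(P)\le|P|+1$. Keep a record over $K$, and emit $\{1,\dots,\rho_{L_q}(P)\}$ when the hit set is $P$. By Lemma 1, exactly $\rho_L(S)$ events recur. ∎

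**Split records.** Let $1\le t\le k$. We forget the relative order of events from $t$ different classes, and use the emitted events to recover what is lost.

**Step 1.** Partition $K$ into classes $C_1,\dots,C_t$ of size at most $\lceil k/t\rceil$, and keep one record per class. Let $\eta\in\mathbb N^t$ be the vector of the current hits, and put $u^0=(|C_1|,\dots,|C_t|)$. Vectors are compared coordinatewise. For $0\le w\le u^0$, let $P(w)$ be the union, over all $i$, of the first $w_i$ entries of record $i$.

**Step 2.** Let $D$ be the set of vectors in $\mathbb N^t$ with sum $t$, arranged in a fixed cyclic order. Put $m=\lfloor k/t\rfloor$. Keep vectors $\Delta^1,\dots,\Delta^m\in D$, and write $u^j=u^0-\Delta^1-\dots-\Delta^j$. In each step, find the least $j$ with $\eta\not\le u^j$. If there is one, advance $\Delta^j$ to its successor in $D$.

**Step 3.** Emit the events in $\sigma$ and, for $0\le j\le m$, the following new events:

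- $(j,i,r)$, for $i\in[t]$ and $0\le r<t$, if $u^j_i-\eta_i=r$;
- $(j,\delta)$, for $\delta\in\mathbb N^t$ with sum less than $t$, if $u^j-\delta\ge0$ and $\varphi_{L_q}(P(u^j-\delta))=1$.

**Lemma 6.** The set of recurring emitted events determines $\varphi_L(S)$.

The idea is that for $j=\lfloor(k-|S|)/t\rfloor$, the vector $u^j$ settles just above $(|S\cap C_i|)_i$. Events of the first kind reveal the difference, and events of the second kind then give the value. The full proof is in the supplement.

**Theorem 4.** For $1\le t\le k$ and all $d$, we have $\beta(k,d,3k4^t)\le(8k/t)^k$.

*Proof.* The records have at most $\lceil k/t\rceil^k\le(2k/t)^k$ values, and the vectors have $|D|^m\le4^k$ values. The number of events is $k+(m+1)\big(t^2+\binom{2t-1}t\big)\le3k4^t$. ∎

**Records for the middle sizes.** If $\ell$ exceeds $d$, the acceptance formula has room to store $\varphi_L(S)$ for all $L$ and for all very small or very large $S$. Exact order information is then needed only for the sizes in between. An event that recurs on a loop also recurs on every larger loop, so the encoding must work by adding events only. In this respect it resembles coding for write-once memories (Rivest and Shamir 1982).

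Let $k$ be large, $\ell\ge k^4$, $0\le b\le k/2$ and $t=\lceil k/\log k\rceil$. The *levels* are the number $k$, the multiples of $t$ in $[0,k]$, and all integers in $[b,k-b]$. A level $s$ is *inner* if $b<s\le k-b$, and *outer* otherwise. There are at most $\log k+3$ outer levels, and each satisfies $\binom ks\le\binom kb$. For a level $s>0$, let $s^-$ be the preceding level.

**Step 1a.** Keep nested sets $B_s\subseteq K$ with $|B_s|=s$, one for each level. The *active level* of a step is the least $s$ with $\sigma\subseteq B_s$. If the active level is $s>0$, replace $B_{s^-}$ by the next subset of $B_s$ of size $s^-$ in a fixed cyclic order. Reset the lower sets to nested subsets of the new set by any fixed rule. This is the round robin used on Zielonka trees (Dziembowski, Jurdziński, and Walukiewicz 1997).

For each outer level $s$, also keep the set $P_s$ of events read after the last step whose active level was at least $s$, or since the start if there was no such step. These sets are nested too.

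**Lemma 7.** Let $s$ be the least level with $s\ge|S|$. From some point on, $B_s$ is constant and contains $S$, and the active level is at most $s$. The active level equals $s$ infinitely often.

**Step 2a.** Within $[\ell]$, choose disjoint sets $R$ and $R_s$, one $R_s$ for each level. Let $|R|=\lceil\ell/2\rceil$. Each $R_s$ consists of a *marker* $m_s$, a *display* event $e_{s,a}$ for each $a\in K$, and $k+1$ further events whose subsets we call the *tags* of level $s$. For a tag $g$ of level $s$ and a set $T\subseteq K$, define
$$w(s,g,T)=R\cup\bigcup_{s'<s}R_{s'}\cup\{m_s\}\cup g\cup\{e_{s,a}\mid a\notin T\}.$$
This set determines $s$, by its highest marker, and therefore also $g$ and $T$.

A *code* provides, for each $L$:

- a permutation $\pi_L$ of $[\ell]$;
- for each inner level $s$, tags $g_L(s,z)$ for $z\in\{0,1\}$;
- for each outer level $s$, tags $g_L(s,z)$ for all $z\subseteq K$ of size $s$.

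We require the map
$$(L,s,z,T)\mapsto\pi_L\big(w(s,g_L(s,z),T)\big)\tag{4}$$
to be injective on the tuples with $|T|<t$.

**Lemma 8.** There is a function $r(k)=o(k)$ such that a code exists whenever
$$\ell-\log(\ell+1)\ge d+\log\binom kb+r(k).\tag{5}$$

The proof, in the supplement, treats the sets $L$ one at a time and chooses $\pi_L$ at random.

**Step 3a.** In a step with active level $s$, emit the value of (4) at $(L_q,s,z,T)$, using the memory before the update. If $s$ is inner, take $z=\varphi_{L_q}(B_s)$ and $T=\emptyset$. If $s$ is outer, take $z=B_s$ and $T=B_s\setminus(P_s\cup\sigma)$.

**Theorem 5.** Let $k$ be sufficiently large and $0\le b\le k/2$. If $\ell\ge k^4$ and (5) holds, then
$$\beta(k,d,\ell)\le k^{k-2b}(\log k+4)^{2k}.$$

*Proof.* Each of the two nested families indexed by outer levels has at most $(\log k+4)^k$ values. Given $B_b$, each of the $k-2b$ inner sets adds one element. This bounds the memory.

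For correctness, let $s$ be as in Lemma 7, and let $B$ be the final value of $B_s$. Once $L_q=L$, every label emitted at a level below $s$ is contained in every label emitted at level $s$. So only the steps at level $s$ matter.

If $s$ is inner, then $s^-=s-1$ and hence $B=S$. The recurring set is the value of (4) at $(L,s,\varphi_L(S),\emptyset)$.

If $s$ is outer, then an event lies in $P_s\cup\sigma$ in infinitely many steps at level $s$ if and only if it lies in $S$. The recurring set is the value of (4) at $(L,s,B,B\setminus S)$. Here $|B\setminus S|<t$, since consecutive levels differ by at most $t$.

By injectivity, the recurring set determines the tuple. In both cases, the tuple determines $\varphi_L(S)$. ∎

Combining the lower and upper bounds, we obtain the trade-off.

**Theorem 6.** The following hold as $k\to\infty$.

1. If $k<\ell\le d$ and $\ell\le k^{O(1)}$, then $\beta(k,d,\ell)=k^{k-o(k)}$.
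2. If $k^2\le\ell\le\min(d,2^k)$, then $\beta(k,d,\ell)=(k/\log\ell)^k\,2^{\pm O(k)}$, with an absolute implied constant.
3. Fix $p\in[0,1/2]$. If $k^4\le d\le k^{O(1)}$ and $\ell=d+\lfloor H(p)k\rfloor$, then $\beta(k,d,\ell)=k^{(1-2p)k\pm o(k)}$.

*Proof.* For the lower bounds in items 1 and 2, use $\beta(k,d,\ell)\ge\beta(k,\ell,\ell)$. If $\ell\le2^{k-2}$, Theorem 1 with $b=0$ gives
$$\beta\ge\frac{k!}{4(k+2)(3\log\ell)^k}\ge\Big(\frac k{\log\ell}\Big)^k2^{-O(k)}.$$
If $\ell>2^{k-2}$, then $(k/\log\ell)^k=O(1)$ and there is nothing to prove.

The upper bound in item 1 is Proposition 2. For item 2, apply Theorem 4 with $t=\lfloor\frac12\log(\ell/(3k))\rfloor$. This is at least $\frac15\log\ell$ for large $k$.

For the lower bound in item 3, we may assume $p<1/2$. Fix $p'\in(p,1/2)$ and put $b=\lfloor p'k\rfloor$. In Theorem 1, $\log N\ge H(p')k-O(\log^2k)\ge H(p)k$ for large $k$. Hence $\beta\ge k^{(1-2p')k-o(k)}$.

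For the upper bound, Proposition 2 covers $p=0$. Otherwise fix $p'\in(0,p)$ and put $b=\lfloor p'k\rfloor$. Then (5) holds for large $k$, and Theorem 5 gives $\beta\le k^{(1-2p')k+o(k)}$. In both bounds, let $p'$ tend to $p$. ∎

## 6 Synthesis via Additional Outputs

In a flattening, the automaton has to do all the bookkeeping. In a synthesis game, this work can be left to the system player.

Take an $n$-state MP automaton with memory for local events, whose propositions are divided between system and environment. Add $k$ system propositions, and read their valuation as a *proposal* $Y\subseteq K$. The new automaton has states $(q,Y)$, where $Y$ is the latest proposal.

The label of $(q,Y)$ contains $\gamma(q)\cap K$. If $\varphi_{L_q}(Y)=1$, we call the proposal *valid*. In that case the label also contains a copy $a'$ of each $a\in Y$, and a *size event* for the number $|Y|\in\{0,\dots,k\}$. With $S$ the set of recurring events of $K$, the objective requires two things:

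- a copy $a'$ recurs only if $a\in S$;
- the size event for $|S|$ recurs.

**Proposition 3.** The new automaton has $2^kn$ states and $3k+1$ events. The system player wins its synthesis game if and only if the system player wins the original game.

*Proof.* In a play that satisfies the new objective, all but finitely many valid proposals are subsets of $S$, and infinitely many have size $|S|$. So $S$ itself is a valid proposal infinitely often, and $\varphi_L(S)=1$. Dropping the proposals from a winning strategy therefore gives a winning strategy in the original game.

Conversely, follow a winning strategy for the original game, keep a record over $K$, and always propose the latest hit set. By Lemma 1, the proposals are eventually subsets of $S$ and are infinitely often equal to $S$. Since $\varphi_L(S)=1$, the new objective holds. ∎

The record is still present, but it now belongs to the strategy rather than to the arena.

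## 7 Discussion

We have determined what deterministic automata pay for integrating local events. When $d$ is polynomial in $k$ and much larger than $k$, the worst case leaves little room between the two known translations. Either nearly all $k+d$ events are kept, or the state space grows by $k^{k-o(k)}$, which is nearly the price of a translation to parity automata. A construction that avoids both costs has to exploit special structure, such as the absence of repeated atoms, or give up language equivalence or determinism. Section 6 shows one way of doing so.

Our bounds concern states and events, and are not lower bounds on solving time. In particular, a formula with many events can have a small Zielonka tree. The hard automata also have exponentially many states in $d$. This is unavoidable when $\ell-k=\Omega(d)$, because $k+\lceil\log n\rceil$ events always suffice: the additional events can spell out an index of $L_q$.

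Two questions remain. We do not know whether the upper bound in item 3 of Theorem 6 extends to $d=\Theta(k)$. We also do not know how small the Zielonka tree of a flattening can be in terms of the trees of the individual games in the DAG.

## Supplement to "Lower Bounds for Small Formulas"

**Full proof of Lemma 4.** Identify $2^K$ with $\mathbb F_2^k$. Consider a uniformly random $(\tau+1)\times k$ matrix over $\mathbb F_2$ and a fixed set of $\tau$ columns. Each of the $2^\tau-1$ nontrivial combinations of these columns vanishes with probability $2^{-\tau-1}$. So the columns are dependent with probability less than $1/2$.

For $k$ independent matrices, they are dependent in all of them with probability less than $2^{-k}$. There are at most $2^k$ sets of columns. Hence we can fix matrices $M_1,\dots,M_k$ such that on every $\tau$-cube, some map $S\mapsto M_iS$ is injective.

Choose tables $T_1,\dots,T_k:\mathbb F_2^{\tau+1}\to\Lambda$ independently and uniformly at random, and put
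$$h(S)=\sum_{i=1}^kT_i(M_iS).$$
Fix a $\tau$-cube and an index $i$ for which $M_i$ is injective on it. Conditioned on all tables other than $T_i$, the $2^\tau$ values of $h$ on the cube are independent and uniform. A given value is therefore missed with probability at most $e^{-2^\tau/d}\le e^{-2k}$.

There are at most $3^k$ cubes and $d\le2^k$ values, and $6^ke^{-2k}<1$. So some choice of tables misses no value on any cube.

Finally, each output bit of $h$ is a parity of $k$ table bits. Each table bit has a disjunctive normal form of size $O(\tau2^\tau)=k^{O(1)}$ in the coordinates of $M_iS$. Each such coordinate is a parity of at most $k$ inputs. A parity of $k$ inputs has a formula of size $O(k^2)$, so the composition has size $k^{O(1)}$. ∎

## Supplement to "Flattening via Partial Records"

**Full proof of Lemma 6.** Put $v=(|S\cap C_1|,\dots,|S\cap C_t|)$ and $j^*=\lfloor(k-|S|)/t\rfloor$. By Lemma 1, from some point on we have $P(v)=S$ and $\eta\le v$. Moreover, for each $i$ we have $\eta_i=v_i$ infinitely often.

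We show by induction on $j\le j^*$ that $u^j$ is eventually constant and at least $v$. This is clear for $j=0$. For $j\ge1$, consider a time after which $\eta\le v$ and the vectors $u^0,\dots,u^{j-1}$ are constant and at least $v$. From then on, $\Delta^j$ advances exactly when $\eta\not\le u^j$.

If $u^j\ge v$, this never happens again. If $u^j\not\ge v$, it happens eventually, because each coordinate of $\eta$ keeps returning to the corresponding coordinate of $v$. The vector $u^{j-1}-v$ is nonnegative and has sum $k-(j-1)t-|S|\ge t$. So some element of $D$ lies below it, and the cyclic search stops at such an element. This completes the induction.

Let $\delta$ be the final value of $u^{j^*}-v$. It is nonnegative and has sum less than $t$. We can now decode the recurring events.

- The recurring events of $K$ give $S$, and hence $j^*$.
- For each $i$, the number $\delta_i$ is the least $r$ for which $(j^*,i,r)$ recurs.
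- Eventually $P(u^{j^*}-\delta)=S$ and $L_q=L$. So $(j^*,\delta)$ recurs if and only if $\varphi_L(S)=1$. ∎

**Full proof of Lemma 8.** Let $V$ be the number of sets $T\subseteq K$ with $|T|<t$. Then $V\le2^{kH(t/k)}=2^{o(k)}$.

We treat the sets $L$ one after another. Call a subset of $[\ell]$ *used* if it is a value of (4), with $|T|<t$, for an earlier $L$. There are at most $k+1$ levels, and each needs at most $2\binom kb$ tags. So the number of used sets never exceeds
$$Z=2^{d+1}(k+1)\binom kbV.$$

For the current $L$, choose a permutation $\pi$ of $[\ell]$ uniformly at random. Each set $w(s,g,T)$ has size $\ell/2+O(k^2)$, and its image under $\pi$ is uniform among the sets of that size. Since $\ell\ge k^4$, the estimates of Section 2 show that there are at least $2^{\ell-O(1)}/(\ell+1)$ such sets.

Call a pair $(s,g)$ of a level and one of its tags *blocked* if $\pi(w(s,g,T))$ is used for some $T$ with $|T|<t$. The expected number of blocked pairs is at most
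$$(k+1)\,2^{k+1}\,V\cdot Z\,(\ell+1)\,2^{-\ell+O(1)}.$$
Put $r(k)=2\log((k+1)V)+C$, for a sufficiently large absolute constant $C$. Then $r(k)=o(k)$, and by (5) the expectation is at most $2^k$.

Let $\pi_L$ be a permutation with at most $2^k$ blocked pairs. Every level has $2^{k+1}$ tags, so at least $2^k$ of them are not blocked. This suffices to choose the tags $g_L(s,z)$ distinct and not blocked. The new values of (4) differ from each other because $w$ is injective. They differ from all earlier values because their tags are not blocked. ∎
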